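# Graph-based Sample Complexity for Causal Effects from Sparse Empirical Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical plug-in evaluates a causal estimand quickly when its tables are sparse. We ask how sparse the tables can be if the answer is also to be accurate. We answer this for an arbitrary semi-Markovian diagram in which a given set of variables depends on $b\ge2$ independent covariates with $k$ values each, so that there are $K=k^b$ strata. The answer is governed by a graph parameter, the *collision number* $\chi\in\{1,2,\dots,\infty\}$: the minimax sample size has exponent exactly $1-1/\chi$ in $K$. For finite $\chi$ this exponent is attained in almost linear time by plugging data into a ratio estimand, although nearly all strata are empty. Every value of $\chi$ occurs, already with one treatment and one outcome. The exponent can be approximated within a factor of 2 in polynomial time, and any smaller constant factor is NP-hard.

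## 1 Introduction

An identifiable causal query is usually answered by deriving an estimand and replacing each of its probabilities by a frequency in the data. Dechter et al. (2024) showed that this empirical plug-in is often much cheaper than it appears. A table built from $t$ rows has at most $t$ nonzero entries, so the cost can be bounded through hypertree width instead of treewidth. They suggest using these widths to choose among the estimands of a query.

The saving arises when tables have many more cells than the data has rows, and in that regime the computed number may be far from the causal effect. Consider the back-door estimand $\sum_aP(a)P(y\mid x,a)$. If no two rows share a value of $A$, its plug-in equals the observed frequency of $(x,y)$. This raises a question that width does not address. *For which queries can some estimand be accurate on sparse tables, and how many rows does the best one need?*

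We answer it when the sparsity comes from many-valued baseline covariates. The rest of the diagram, the set of variables that the covariates influence, and the identifiable query are all arbitrary. Within one stratum, certain c-factors are linear in the observed distribution, so a single row carries an unbiased estimate of them. The collision number $\chi$ is the least number of such factors into which the stratum-dependent part of the effect can be split. We show that $\chi$ rows falling in a common stratum are informative enough, and that fewer are not, whatever the estimator. Such collisions first appear at $t\approx K^{1-1/\chi}$. We then show that finding the best split is as hard as coloring a hypergraph.

The closest result is that of Zeng et al. (2024) for the back-door diagram with $K$ strata. They show that the plug-in needs order $K$ rows and that no estimator saves more than a logarithmic factor. They obtain consistency from $t\gg\sqrt K$ rows by assuming homogeneous effects, or by taking the covariate distribution as known and changing the target to a variance-weighted effect. Our fractional exponents concern the ordinary causal effect and follow from the diagram alone. The finite-sample bounds of Bhattacharyya et al. (2021) for general diagrams, and of Choo et al. (2024) for adjustment, use enough rows to fill the relevant tables. Lee and Weidner (2021) bound back-door effects by pooling a limited number of rows per stratum.

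Several of our tools are borrowed. The exponents $1-1/\chi$ are familiar from Rényi entropy of integer order (Acharya et al., 2017). Statistics that match several rows on their covariates underlie the higher-order estimators of Robins et al. (2008). Our lower bound ends with a standard moment-matching argument (Wu and Yang, 2016). The new step is to determine from the graph how many moments can be matched.

## 2 Background

**Causal diagrams.** A semi-Markovian diagram $G$ has $n$ observed variables $V$, acyclic directed arcs, and bidirected arcs. Each bidirected arc stands for an independent latent parent of its two endpoints, with an arbitrary finite domain. A *sink* of $S\subseteq V$ is a member with no child in $S$. The *districts* (c-components) of $S$ are its connected components under the bidirected arcs inside $S$. A set is *connected* if it has exactly one district.

**Definition 1 (stratified diagram).** A stratified diagram consists of a *core* diagram $G$, a set $L\subseteq V$, and observed covariates $A_1,\dots,A_b$ outside $V$. Each covariate has $k$ values, no parents and no bidirected arcs, and is a parent of every member of $L$. A value $a$ of $(A_1,\dots,A_b)$ is a *stratum*, and $K=k^b$. A connected subset of $V$ is *exposed* if it meets $L$, and *shared* otherwise.

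The covariates are independent, with unknown and unrestricted distributions. The case $b=1$ covers a block of arbitrarily dependent covariates.

### 2.1 C-factors and Identification

In stratum $a$, the c-factor of $S\subseteq V$ is

$$Q_a[S](v)=\sum_uP(u)\prod_{i\in S}P(v_i\mid pa_i,u,a).$$

We regard it as a function of the whole configuration $v$, although it depends only on $S$ and its parents. We have $Q_a[V]=P(V\mid a)$. If $S$ avoids $L$, then $Q_a[S]$ does not depend on $a$ and we write $Q[S]$. C-factors obey two rules (Tian and Pearl, 2002):

$$Q_a[S]=\prod_{C\text{ a district of }S}Q_a[C],\qquad\qquad \sum_{v_j}Q_a[S]=Q_a[S\setminus\{j\}]\ \text{ for a sink $j$ of $S$}.\tag{1}$$

Let $S_{\le i}$ and $S_{<i}$ denote initial segments of $S$ in a fixed topological order. Their c-factors are obtained from $Q_a[S]$ by summation, and each district $C$ of $S$ satisfies

$$Q_a[C]=\prod_{i\in C}Q_a[S_{\le i}]\,/\,Q_a[S_{<i}].\tag{2}$$

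**Causal-effect query.** The target is $\theta=P(y\mid do(x))$ for disjoint $X,Y\subseteq V$. Let $D$ consist of $Y$ and its ancestors in $G$ with $X$ removed. Then

$$\theta=\sum_aP(a)\,\theta_a,\qquad \theta_a=\sum_{v\in\Omega}Q_a[D](v).\tag{3}$$

Here $\Omega$ contains the configurations with $v_X=x$, $v_Y=y$, and fixed arbitrary values outside $D\cup X$.

**Theorem 1 (identifiability; Shpitser and Pearl, 2006; Huang and Valtorta, 2006).** *The query is identifiable in $G$ if and only if each district of $D$ can be obtained from $V$ by repeatedly deleting a sink or a district of the current set.*

We assume identifiability throughout. A *positive formula* is an expression built from probabilities and positive constants by sums, products and quotients. If its inputs change by factors $1\pm\eta$, its value changes by a factor $1+O(\eta)$. By (1)–(3) and Theorem 1, $\theta_a$ is a positive formula in $P(V\mid a)$.

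### 2.2 Sample Complexity

**Definition 2 (sample exponent).** A *setting* fixes finite domains for the core variables, the values $x$ and $y$, a lower bound $\gamma>0$ on all probabilities $P(v_i\mid pa_i,u,a)$, and an accuracy $\epsilon>0$. Let $t^*(k)\ge1$ be the least number of independent rows from which some estimator is within $\epsilon$ of $\theta$ with probability at least $2/3$, in every model of the setting. The *sample exponent* of the query is

$$\alpha=\sup_{\text{settings}}\ \limsup_{k\to\infty}\frac{\log t^*(k)}{\log k}.$$

Constants in asymptotic notation may depend on the diagram and the setting, but not on $k$. A table over the covariates has at least $K$ cells, so $\alpha<b$ means that tables of polynomially vanishing density suffice.

## 3 Estimands for Sparse Data

We begin with a small example.

**Example 1.** Let the core have arcs $X\to Y_1$ and $X\leftrightarrow Y_2$, and let $L=\{Y_1,Y_2\}$. The usual estimand is

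$$P(y_1,y_2\mid do(x))=\sum_aP(a)\,P(y_1\mid x,a)\,P(y_2\mid a).$$

When each row is alone in its stratum, its plug-in is the observed frequency of $(x,y_1,y_2)$. Since $X,A_1,\dots,A_b$ are independent, an equivalent estimand is

$$\frac1{P(x)}\sum_a\frac{P(a,x,y_1)\,P(a,y_2)}{P(a_1)\cdots P(a_b)}.$$

This expression divides only by small tables. If the two large tables are taken from different halves of the data, their product is unbiased however sparse they are. The sum then runs over pairs of rows with a common stratum, and such pairs appear once $t$ is of order $\sqrt K$.

### 3.1 The Collision Number

In the example, dividing by $P(x)$ is harmless because this quantity is the same in every stratum. The next definition allows only divisions of that kind.

**Definition 3 (linear set).** A set $S\subseteq V$ is *linear* if it can be obtained from $V$ by repeatedly deleting a sink or a shared district of the current set. An *obstruction* for $S$ is a set $T\supsetneq S$ such that every sink of $T$ lies in $S$ and every district of $T$ meets $S\cup L$.

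**Lemma 1 (closure).** *Every $S$ has a smallest linear superset $\mathrm{cl}(S)$, computable in polynomial time. A set is linear if and only if it has no obstruction. If $S$ is not linear, $\mathrm{cl}(S)$ is an obstruction for it.*

*Proof.* Start from $V$. Delete sinks outside $S$ and shared districts disjoint from $S$ for as long as possible. The result is linear, its sinks lie in $S$, and its districts meet $S\cup L$.

It remains to show that any $T$ with the last two properties lies inside every linear $S'\supseteq S$. Otherwise, consider the first deletion on the way from $V$ to $S'$ that removes a member of $T$. If it deletes a sink, that variable is a sink of $T$ and so belongs to $S$, which is impossible. If it deletes a shared district, that district contains a district of $T$ and so meets $S\cup L$, which is also impossible. ∎

**Definition 4 (collision number).** A shared district of $D$ is *pooled* if it lies in a shared district of some linear set. A *split* is a partition of the exposed districts of $D$ into classes such that the union of each class is linear. If all shared districts of $D$ are pooled and a split exists, the collision number $\chi$ is the least number of classes in a split, taken to be 1 when $D$ has no exposed district. Otherwise $\chi=\infty$.

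**Example 2.** For the core $X\to Y$, the choice $L=\{Y\}$ is a randomized trial and gives $\chi=1$. The choice $L=\{X,Y\}$ is the back-door diagram. There $\{X,Y\}$ is an obstruction for $\{Y\}$, so $\chi=\infty$. In Example 1 the sets $\{Y_1\}$ and $\{Y_2\}$ are linear, while $V$ is an obstruction for their union, so $\chi=2$.

**Theorem 2 (sample complexity).** *Consider an identifiable query with collision number $\chi$.*

1. *In every setting $t^*=O(K)$. If $\chi=1$ then $t^*=O(1)$. If $2\le\chi<\infty$ then $t^*=O(K^{1-1/\chi}+k\log k)$.*
2. *For each integer $d$ with $1\le d<\chi$ there is a setting in which $t^*=\Omega(K^{1-1/(d+1)})$. This holds even if the strata are known to be equally likely.*

*Consequently, for $b\ge2$,*

$$\alpha=b\,(1-1/\chi).$$

For $b\ge3$ and finite $\chi$ the two bounds agree up to a constant factor. Example 1 with three covariates therefore requires $\Theta(k^{3/2})$ rows. We prove part 1 next and part 2 in Section 4.

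### 3.2 The Estimand and Its Evaluation

Write $P(V)=\sum_aP(a)P(V\mid a)$ for the marginal distribution of the core. This table has constant size, and its entries are at least $\gamma^n$. The next lemma is a form of inverse weighting by c-factors, as in Bhattacharya et al. (2022), in which the weights do not involve the covariates.

**Lemma 2 (weights).** *For every linear $S$ there are weights $w_S(v,v')$, each either zero or a positive formula in $P(V)$, such that for all $a$,*

$$Q_a[S](v)=\sum_{v'}w_S(v,v')\,P(v'\mid a).$$

*For every pooled district $R$ of $D$, $Q[R]$ is a positive formula in $P(V)$.*

*Proof.* We use induction on the deletions, starting from $w_V(v,v')=\mathbf 1[v=v']$. When a sink $j$ is deleted, sum the weights over $v_j$.

Now let $C$ be a shared district of $S$, and write $\bar Q[\cdot]=\sum_aP(a)Q_a[\cdot]$. By induction $\bar Q[S]$ is a positive formula in $P(V)$, and by summation so is each $\bar Q[S_{\le i}]$. For $i\in C$, rule (1) gives

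$$\bar Q[S_{\le i}]=Q[C_{\le i}]\,\bar Q[S_{<i}\setminus C],\qquad \bar Q[S_{<i}]=Q[C_{<i}]\,\bar Q[S_{<i}\setminus C].$$

Hence $Q[C]=\prod_{i\in C}\bar Q[S_{\le i}]/\bar Q[S_{<i}]$ is a positive formula in $P(V)$. Put $w_{S\setminus C}(v,v')=w_S(v,v')/Q[C](v)$.

A pooled $R$ lies in such a district $C$. Take the deletion sequence from $V$ to $R$ given by Theorem 1, and intersect its sets with $C$. This leads from $C$ to $R$ by deleting sinks and districts, so (1) and (2) express $Q[R]$ as a positive formula in $Q[C]$. ∎

Suppose $\chi<\infty$. Let $S_1,\dots,S_\chi$ be the unions of the classes of an optimal split, with $S_1=\emptyset$ if $D$ has no exposed district. Let $g$ be the product of $Q[R]$ over the shared districts $R$ of $D$. Then $Q_a[D]=g\prod_cQ_a[S_c]$, and (3) becomes

$$\theta=\sum_{v\in\Omega}g(v)\sum_{a:\,P(a)>0}\frac{\prod_{c=1}^{\chi}\ \sum_{v'}w_{S_c}(v,v')\,P(a,v')}{\big(P(a_1)\cdots P(a_b)\big)^{\chi-1}}.\tag{4}$$

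---

**Algorithm 1: Split plug-in** (for $2\le\chi<\infty$)

**Input:** data, the sets $S_1,\dots,S_\chi$, and a threshold $\eta\in(0,1/2)$.
**Output:** an estimate of $\theta$.

1. Divide the rows into folds $0,1,\dots,\chi$ of equal size $m$.
2. From fold 0, estimate $P(V)$ and each $P(A_j)$ by frequencies, and compute $g$ and the weights.
3. Discard every stratum in which some $a_j$ has estimated probability below $\eta/k$.
4. Return (4) summed over the retained strata, using the frequencies of fold $c$ for $P(a,v')$ in the $c$-th factor.

---

**Complexity.** For each of the constantly many $v\in\Omega$, the sum over $a$ involves $\chi$ sparse functions with the same scope and $b$ unary functions. Its hypertree width is 1, and sorting the rows by stratum evaluates it in $O(t\log t)$ time. The usual estimand of Example 1 has the same cost, so the cost of evaluation does not reveal which of the two to use.

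*Proof of Theorem 2, part 1.* For the general bound, write $\theta_a=F(P(V\mid a))$ with $F$ a positive formula. It is Lipschitz on tables with entries in $[\gamma^n,1]$. In a stratum with $N_a\ge1$ rows, raise the empirical frequencies to at least $\gamma^n$ and apply $F$. The expected error is $O(N_a^{-1/2})$. Averaging these estimates with weights $N_a/t$ gives expected error

$$O\Big(t^{-1/2}+\mathbb E\sum_a\sqrt{N_a}/t\Big)=O\big(\sqrt{K/t}\big).$$

If $\chi=1$, the sum over $a$ turns (4) into a positive formula in $P(V)$. Its plug-in needs $O(1)$ rows.

Let $2\le\chi<\infty$, and let $m$ be at least a large multiple of $k\log k$. By Chernoff bounds, fold 0 has the following properties with probability at least $9/10$:

- All entries of $P(V)$, and all $P(a_j)\ge\eta/(2k)$, are estimated within a factor $1\pm\eta$.
- All values with $P(a_j)<\eta/(2k)$ are discarded.

Fix such a fold. Each retained stratum has $P(a)\ge(\eta/2)^b/K$. The discarded strata have total probability at most $2b\eta$. All terms of (4) are nonnegative, so the output is $(1+O(\eta))\tilde\theta$, where $\tilde\theta$ uses the true $g$, weights and denominators.

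Fix $v\in\Omega$. Let $Z_c(a)$ be the average of $\mathbf 1[A=a]\,w_{S_c}(v,V)$ over fold $c$. The coefficient of $g(v)$ in $\tilde\theta$ is

$$Z=\sum_{a\text{ retained}}P(a)^{1-\chi}\prod_cZ_c(a).$$

The folds are independent and $\mathbb EZ_c(a)=P(a)Q_a[S_c](v)$. Thus $\mathbb E\tilde\theta$ is the sum of $P(a)\theta_a$ over the retained strata, which is within $2b\eta$ of $\theta$.

Let the constant $B$ bound the weights. Then $\mathbb EZ_c(a)\le BP(a)$ and $\operatorname{Var}Z_c(a)\le B^2P(a)/m$. For $a\ne a'$,

$$\mathbb E[Z_c(a)Z_c(a')]=(1-1/m)\,\mathbb EZ_c(a)\,\mathbb EZ_c(a'),$$

so distinct terms of $Z$ have nonpositive covariance. Using $(1+z)^\chi-1\le2^\chi(z+z^\chi)$ for $z\ge0$,

$$\operatorname{Var}Z\le B^{2\chi}\sum_{a\text{ retained}}P(a)^2\Big[\Big(1+\frac1{mP(a)}\Big)^{\chi}-1\Big]\le(2B^2)^\chi\Big[\frac1m+\Big(\frac2\eta\Big)^{b(\chi-2)}\frac{K^{\chi-1}}{m^\chi}\Big].$$

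Choose $\eta$ small in terms of $\epsilon$, and then $m$ a large multiple of $K^{1-1/\chi}+k\log k$. Chebyshev's inequality completes the proof. ∎

## 4 Lower Bounds for All Estimators

We construct two families of models that have different effects and cannot be told apart from $d$ rows per stratum.

Every core variable will have domain $\{\pm1\}\times\Gamma$, where $\Gamma=\{\pm1\}^M$ is a group under coordinatewise multiplication and $M$ is a constant. Write $v_i=(\sigma_i,z_i)$, and call $\sigma_i$ the *signal* and $z_i$ the *mask*. The values $x$ and $y$ have all coordinates equal to 1. We rescale c-factors as $q[S]=(2|\Gamma|)^{|S|}Q[S]$, so that the uniform model has $q[S]=1$.

### 4.1 Coordinates for C-factors

It is convenient to specify c-factors directly, without requiring them to be positive.

**Definition 5 (system).** A *system* is a family of real functions $q[S]$, $S\subseteq V$, with $q[\emptyset]=1$ and the following properties:

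1. $q[S]$ depends only on $S$ and its parents.
2. $q[S]$ is the product of $q[C]$ over the districts $C$ of $S$.
3. Averaging $q[S]$ over $v_j$, for a sink $j$ of $S$, gives $q[S\setminus\{j\}]$.

For a connected set $W$, call a function *admissible* if it depends only on $W$ and its parents and averages to zero over each sink of $W$. Let $\Phi=(\Phi_W)$ consist of one admissible function for each connected $W$. Write $\Phi=(\zeta,\xi)$, where $\zeta$ collects the shared sets and $\xi$ the exposed ones. Define

$$q_\Phi[S]=\sum_{\mathcal W}\ \prod_{W\in\mathcal W}\Phi_W,\tag{5}$$

where $\mathcal W$ ranges over all collections of pairwise disjoint connected subsets of $S$, including the empty collection.

The next lemma perturbs the uniform model, in the spirit of Evans (2018), while tracking which tables must vary.

**Lemma 3 (realization).**

*(a) Every system equals $q_\Phi$ for some $\Phi$. Each $\Phi_W$ is a polynomial in the functions $q[S]$, $S\subseteq W$, and vanishes when all of these equal 1.*

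*(b) There is $\rho>0$ such that, whenever all $|\Phi_W|<\rho$, the functions $q_\Phi[S]$ are the rescaled c-factors of a model on $G$. Its conditional probabilities are at least $1/(4|\Gamma|)$. Its latent distribution does not depend on $\Phi$, and its tables for $V\setminus L$ depend only on $\zeta$.*

*Proof.* (a) Define $\Phi_W$ recursively so that $q_\Phi[W]=q[W]$ for connected $W$. Both sides factor over districts, so they agree on all sets. Each $\Phi_W$ depends only on $W$ and its parents.

Average (5), with $S=W$, over a sink $j$ of $W$. Only a set containing $j$ can contribute a factor involving $v_j$. The collections that do not cover $j$ sum to $q[W\setminus\{j\}]$. Those that cover $j$ by a proper subset of $W$ average to zero, by induction. Property 3 now shows that $\Phi_W$ averages to zero.

(b) The admissible functions for $W$ are spanned by products $\prod_jh_j(v_j)$, taken over $W$ and its parents, with $h_j$ of mean zero for each sink $j$. We regroup the factors of such a product. A parent outside $W$ passes $h_j$ to one of its children in $W$. A non-sink $j\in W$ keeps $\sigma_j$ and passes $\sigma_jh_j$ to one of its children in $W$. A sink keeps $h_j$. The admissible functions therefore have a basis whose elements $\beta$ have the form $\prod_{i\in W}\phi_{\beta,i}(v_i,pa_i)$, with each $\phi_{\beta,i}$ of mean zero in $v_i$. Write $W_\beta=W$, and let $c_\beta$ be the coefficient of $\beta$ in $\Phi_W$.

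For each $\beta$, put fresh independent fair signs on the bidirected arcs of a spanning tree of $W_\beta$. These signs are the latent variables. Let $\tau_{\beta,i}$ be the product of the signs for $\beta$ on the tree arcs at $i$. Set

$$2|\Gamma|\,P(v_i\mid pa_i,u)=1+\sum_{\beta:\,i\in W_\beta}c_{\beta,i}\,\phi_{\beta,i}\,\tau_{\beta,i}.$$

Here $c_{\beta,i}$ equals a small constant $\lambda$, except at one designated member of $W_\beta$, where it equals $c_\beta/\lambda^{|W_\beta|-1}$. The designated member is chosen in $L$ when $W_\beta$ is exposed. The right side has mean one in $v_i$, and it is at least $1/2$ if first $\lambda$ and then $\rho$ are small.

Expand the product of these expressions over $i\in S$. A term has nonzero expectation only if, for each $\beta$, the variables that select $\beta$ form the empty set or all of $W_\beta$. In any other case some tree sign appears exactly once. The surviving terms give (5). ∎

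Call $\Phi$ *small* if part (b) applies. For any $\Phi$, undo the rescaling of $q_\Phi[V]$ to get a table $P_\Phi$, and apply (3) to $q_\Phi[D]$ in the same way to get a number $\theta_\Phi$. Both are polynomial in $\Phi$. For small $\Phi$ they are the distribution and the effect in one stratum.

**Definition 6 (twins).** A *prior* is a finitely supported distribution on small families $\Phi$ that all have the same $\zeta$. Two priors are *$d$-twins* if they give the same value to $\mathbb E\,P_\Phi^{\otimes d}$ and different values to $\mathbb E\,\theta_\Phi$.

**Theorem 3 (completeness).** *If $1\le d<\chi$, then $d$-twins exist for a suitable $M$.*

Together with (4), this says that the joint law of $d$ core configurations from a common random stratum determines the effect, for all domain sizes, exactly when $d\ge\chi$. It is a finite-replicate counterpart of identification in hierarchical causal models (Weinstein and Blei, 2024).

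### 4.2 Constructing Twins

We use two parity devices, adapted from the hedge construction of Shpitser and Pearl (2006).

**Signals.** Each $j\in D\setminus Y$ chooses a child $p(j)\in D$. For a district $R$ of $D$, and a set $I$ of such districts, put

$$\psi_R=\prod_{j\in R}\sigma_j\prod_{j:\,p(j)\in R}\sigma_j,\qquad \psi_I=\prod_{R\in I}\psi_R.$$

- **(F1)** If $R\subseteq S$ and $j$ is a sink of $S$, then $\sigma_j$ occurs once in $\psi_R$ when $j\in R$, and does not occur otherwise.
- **(F2)** Set the signals of $Y$ to 1 and sum $\psi_I$ over the signals of $D\setminus Y$. The result is nonnegative, because a product of signs is either identically 1 or sums to zero. It is positive when $I$ contains all districts of $D$, because each summed signal then occurs twice.

**Checks.** Let $T$ be an obstruction for a set $S_0$. Each $j\in T\setminus S_0$ chooses a child $c(j)\in T$. For a district $C$ of $T$, put

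$$\kappa_C=\prod_{j\in C\setminus S_0}z_j\prod_{j:\,c(j)\in C}z_j.$$

- **(F3)** If $C\subseteq S$ and $j$ is a sink of $S$, then $z_j$ occurs once in $\kappa_C$ when $j\in C\setminus S_0$, and does not occur otherwise.
- **(F4)** $\prod_C\kappa_C=1$, because each mask in this product occurs twice.

*Proof of Theorem 3.* Since $d<\chi$, one of the following two cases applies.

**Case A: there is no split with at most $d$ classes.**

Let $I$ and $J$ range over sets of exposed districts of $D$, and write $\cup I$ for the union of $I$. Call $J$ *bad* if $\cup J$ is not linear. Give the masks one coordinate for each bad $J$. We will build a system with one parameter $s_R$ per exposed district, in which no monomial $s^J=\prod_{R\in J}s_R$ with $J$ bad is visible in the observed distribution.

*One bad set.* Fix a bad $J$ and an obstruction $T$ for $S_0=\cup J$. Every district of $T$ is exposed, since one that meets $S_0$ contains a member of $J$. Form the checks $\kappa_C\in\{\pm1\}$ from mask coordinate $J$ alone. Choose one district of $T$ not contained in $S_0$ and give it the sign $e_C=-1$. Give all others $e_C=1$.

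For $\cup I\subseteq S$, call a district $C$ of $T$ *active* if $C\subseteq S$ and $C\cap(\cup I)=C\cap S_0$. Define

$$m^J_I[S]=\prod_{C\text{ active}}(1+e_C\kappa_C).$$

This function depends only on $S$ and its parents, and it has five further properties.

1. It factors over the districts of $S$, each taken with the members of $I$ that it contains. This holds because every $C$ and every member of $I$ is connected.
2. If $j\notin\cup I$ is a sink of $S$, averaging over $z_j$ gives $m_I^J[S\setminus\{j\}]$. Indeed, if $j$ lies in an active $C$, then $j\in C\setminus S_0$, and by (F3) averaging removes exactly that factor. Otherwise $z_j$ does not occur and the active districts are unchanged.
3. It equals 1 if $S$ avoids $L$.
4. $m_J^J[V]=0$. Here all districts of $T$ are active, and $\prod_Ce_C\kappa_C=-1$ by (F4), so some factor vanishes.
5. If $I$ contains all exposed districts of $D$, then $m_I^J[D]$ is nonnegative, and is positive when all masks equal 1. Indeed, an active $C$ is a connected exposed subset of $D$, so it lies in $\cup I$. Being active, it then lies in $S_0$, so $e_C=1$.

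*The system.* Let $m_I[S]$ be the product of $m_I^J[S]$ over all bad $J$. The factors use different mask coordinates, so properties 1, 2, 3 and 5 persist. For a small $\delta>0$, define

$$q_s[S]=\prod_{\substack{R\text{ shared district of }D\\ R\subseteq S}}(1+\delta\psi_R)\ \cdot\sum_{I:\ \cup I\subseteq S}s^I\,\psi_I\,m_I[S].$$

This factors over districts by property 1. Let $j$ be a sink of $S$. By (F1), averaging over $\sigma_j$ removes exactly the terms that use a $\psi_R$ with $j\in R$. Property 2 applies to the remaining terms, and averaging over $z_j$ gives $q_s[S\setminus\{j\}]$. So $q_s$ is a system for every real vector $s$.

By property 3 and Lemma 3(a), its coordinates have the form $(\zeta,\xi(s))$, where $\zeta$ is small and does not depend on $s$. By property 4, the table $P_{\zeta,\xi(s)}$ contains only monomials $s^I$ with $\cup I$ linear. By property 5 and (F2), the product of all the $s_R$ has a positive coefficient in $\theta_{\zeta,\xi(s)}$.

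*The degree of the effect.* Suppose $\theta_{\zeta,\xi}$ were a polynomial of degree at most $d$ in the entries of $P_{\zeta,\xi}$, for all small $\xi$. This is a polynomial identity on an open set, so it would hold for all $\xi$, and in particular for $\xi(s)$. The product of all the $s_R$ would then be a product of at most $d$ monomials $s^I$ with $\cup I$ linear. Their nonempty index sets would form a split with at most $d$ classes, a contradiction.

Hence, as a function of small $\xi$, the effect lies outside the finite-dimensional space of polynomials of degree at most $d$ in $P_{\zeta,\xi}$. Some finite linear combination of point evaluations therefore vanishes on that space and not on the effect. Its coefficients sum to zero, because the space contains the constants. Its positive and negative parts, normalized, are $d$-twins.

**Case B: some shared district $R_0$ of $D$ is not pooled.**

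The set $T=\mathrm{cl}(R_0)$ is linear, so its district $C_0$ containing $R_0$ is exposed. In particular $C_0\supsetneq R_0$. By Lemma 1, $T$ is an obstruction for $R_0$, and its other districts $C_1,\dots,C_r$ are exposed too. Take $|\Gamma|>(d+1)^r$. Form the checks $\kappa_0,\dots,\kappa_r\in\Gamma$ of these districts from the whole masks. By (F4), $\kappa_0=\kappa_1\cdots\kappa_r$.

*The system.* The parameters are functions $f_1,\dots,f_r:\Gamma\to\mathbb R$ of mean one and a function $h:\Gamma\to\mathbb R$, whose mean we call $s$. With $R$ ranging over districts of $D$, define

$$q[S]=\big(1+\psi_{R_0}H[S]\big)\prod_{R\ne R_0,\ R\subseteq S}(1+\delta\psi_R)\prod_{i\ge1,\ C_i\subseteq S}f_i(\kappa_i),$$

$$H[S]=\begin{cases}h(\kappa_0)&\text{if }C_0\subseteq S,\\ s&\text{if }R_0\subseteq S\text{ and }C_0\not\subseteq S,\\ 0&\text{otherwise.}\end{cases}$$

Each factor is attached to a connected set, so $q[S]$ factors over districts. Let $j$ be a sink of $S$. By (F1), averaging over $\sigma_j$ removes the signal factor of the district of $D$ that contains $j$, if that factor is present. By (F3), averaging over $z_j$ replaces $f_i(\kappa_i)$ by 1 if $j\in C_i\subseteq S$. It replaces $h(\kappa_0)$ by $s$ if $j\in C_0\setminus R_0$ and $C_0\subseteq S$. Otherwise it has no effect. So $q$ is a system.

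On sets avoiding $L$ the system depends on the parameters only through $s$, and hence so does $\zeta$. Its coordinates are small when $\delta$ is small and $(f,h)$ is near $(1,0)$.

Let $\Lambda(f,h)$ be the vector that has, for each $(g_1,\dots,g_r)\in\Gamma^r$, the two entries

$$\prod_if_i(g_i)\qquad\text{and}\qquad h(g_1\cdots g_r)\prod_if_i(g_i).$$

The observed distribution is a fixed linear function of $\Lambda$. So is the constant 1, which is the average of the entries of the first kind. Since $R_0$ is a district of $D$, we have $C_0\not\subseteq D$ and $H[D]=s$. By (F2) the effect therefore equals

$$(\lambda_0+\lambda_1s)\,\omega(f),\qquad\lambda_1>0,\tag{6}$$

for constants $\lambda_0,\lambda_1$. Here $\omega(f)$ is the sum of $\prod_{i\ge1,\,C_i\subseteq D}f_i(\kappa_i)$ over the masks of $D\setminus Y$. It is linear in $\Lambda$ and positive near $f=1$.

*The parameter $s$ is hidden.* Let $E_s$ be the linear span of the tensors $\Lambda(f,h)^{\otimes d}$, over all $f$ and all $h$ of mean $s$. We claim that $E_s$ does not depend on $s$.

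Use the values $f_i(g)$ with $g\ne1$ as free coordinates for $f_i$. The tensor has degree at most $d$ in these coordinates. A polynomial of degree at most $d$ is zero if it vanishes whenever at most $d$ of its variables are nonzero. Apply this, for each $i$ in turn, to an arbitrary linear functional of the tensor. It follows that $E_s$ is already spanned by the points at which every $f_i$ has at most $d+1$ nonzero values.

At such a point, $\Lambda$ depends on at most $(d+1)^r<|\Gamma|$ values of $h$. Changing an unused value moves the mean of $h$ to any $s'$ and leaves $\Lambda$ unchanged. Hence $E_s\subseteq E_{s'}$, which proves the claim.

*The priors.* A polynomial map has the same span on every nonempty open set. So we can choose points $(f^l,h^l)$, $l=1,\dots,N$, near $(1,0)$ and with $s=0$, whose tensors form a basis of $E_0$. The first prior is uniform on these points.

For small $s\ne0$, the tensors at $(f^l,h^l+s)$ form a nearby basis of the same space. In that basis, the mean tensor of the first prior has coordinates close to $1/N$, hence positive. They sum to one because the constant 1 is a linear functional of the tensor. These coordinates define the second prior.

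The two priors agree on $\mathbb E\Lambda^{\otimes d}$. Hence they agree on $\mathbb EP_\Phi^{\otimes d}$ and on $\mathbb E\omega$. By (6), their mean effects differ by $\lambda_1s\,\mathbb E\omega\ne0$. ∎

### 4.3 From Twins to Sample Size

*Proof of Theorem 2, part 2.* Take $d$-twins whose mean effects differ by $\Delta>0$, and set $\epsilon=\Delta/8$. Make the $K$ strata equally likely. Under either prior, draw $\Phi_a$ independently for each stratum. By Lemma 3(b) this defines a model of the stratified diagram, because only the tables of $L$ vary with $a$. Its effect $K^{-1}\sum_a\theta_{\Phi_a}$ has variance at most $1/K$.

An $\epsilon$-accurate estimator thus falls within $\Delta/4$ of the mean effect of the prior with probability at least $2/3-o(1)$. The two laws of the data must then be at total variation distance at least $1/3-o(1)$.

Condition on the strata of the $t$ rows. The groups of rows in different strata are independent, and a group of size $j$ has law $\mathbb EP_\Phi^{\otimes j}$. For $j\le d$ this law is the same under both priors. The probability that some stratum receives more than $d$ rows is at most $t^{d+1}/K^d$. Hence $t^{d+1}/K^d\ge1/3-o(1)$.

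The formula for $\alpha$ follows by taking $d=\chi-1$, or by letting $d\to\infty$ when $\chi=\infty$. ∎

The next two corollaries show that the gain needs both the change of estimand and the factorization of $P(a)$.

**Corollary 1 (stratum-by-stratum plug-ins).** *If $\chi\ge2$, there is a setting in which every estimator of the form $\sum_a\hat P(a)F(\hat P(V\mid a))$ needs $\Omega(K)$ rows. Here $\hat P$ is the empirical distribution and $F$ is any function with values in $[0,1]$.*

*Proof.* Use 1-twins in the preceding construction. Couple the two data sets so that their rows have the same strata and agree whenever a row is alone in its stratum. The two estimates differ by at most the fraction of remaining rows, whose expectation is at most $t/K$. Accuracy forces them to differ by at least $\Delta/2$ with probability at least $1/3-o(1)$. ∎

**Corollary 2 (one unrestricted covariate).** *If $b=1$, then $\alpha=0$ when $\chi=1$, and $\alpha=1$ otherwise.*

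*Proof.* Only the lower bound remains. Enlarge the core by a root $A_0$ that is a parent of every member of $L$, and add $A_0$ to $L$. It can be deleted only as a sink, so every linear set that meets $L$ now contains it. A split of the enlarged query therefore has at most one class. Removing $A_0$ from a linear set leaves a linear set of the original core. So a finite collision number for the enlarged query would imply $\chi=1$.

If $\chi\ge2$, Theorem 2 therefore applies to the enlarged query for every $d$. Its models are models of the original diagram with covariate $(A_1,A_0)$, whose domain is larger by a constant factor. ∎

For the back-door diagram itself, the lower bound of Zeng et al. (2024) is sharper than Corollary 2. The corollary determines exactly which queries share its exponent.

## 5 Complexity of Selecting an Estimand

For $b\ge2$, a smallest split yields an estimand with the best possible exponent. We now ask how hard it is to find. A *coloring* of a hypergraph partitions its vertices into classes that contain no edge. We use the following result of Dinur et al. (2005): for every constant $c\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $c$-colorable.

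**Theorem 4 (complexity).**

1. *Whether $\chi=1$, and whether $\chi<\infty$, can be decided in polynomial time.*
2. *From any 3-uniform hypergraph one can construct in polynomial time an identifiable query, with one treatment and one outcome, whose collision number is the chromatic number of the hypergraph.*
3. *For fixed $b\ge2$, the exponent $\alpha$ can be approximated within a factor of 2 in polynomial time. Approximating it within any smaller constant factor is NP-hard.*

*Proof.* (1) By Lemma 1, a shared district $R$ of $D$ is pooled exactly when its district in $\mathrm{cl}(R)$ is shared. Suppose all are pooled, and let $D^*$ be the union of the exposed districts of $D$. Then $\chi=1$ exactly when $D^*$ is linear.

To look for a split, start with one class per exposed district. While some class has a union $S$ that is not linear, fail if $\mathrm{cl}(S)\not\subseteq D^*$, and otherwise merge all classes that meet $\mathrm{cl}(S)$. By Lemma 1, every split remains a coarsening of the current partition. The procedure therefore finds a split whenever one exists.

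(2) Create a treatment $X$, an outcome $Y$, and a parent $M_i$ of $Y$ for each vertex $i$. Order each edge arbitrarily as $e=(i,j,l)$, and add variables $N_e,B_e,B'_e$ with arcs

$$N_e\to X\to B_e\to M_i,\qquad B'_e\to M_j,\qquad B_e\leftrightarrow B'_e\leftrightarrow N_e\leftrightarrow M_l.$$

Let $L$ consist of $X$ and all the $M_i$. Deleting the district $\{X\}$ and then the sinks $N_e$ leaves $D$, so the query is identifiable.

The exposed districts of $D$ are the singletons $\{M_i\}$. The shared ones are $\{Y\}$ and the pairs $\{B_e,B'_e\}$. The set $\{Y\}$ is a shared district of $V$. After $Y$ and all the $M_i$ are deleted, each $\{B_e,B'_e,N_e\}$ is a shared district. So all shared districts of $D$ are pooled.

It remains to show that a set $S$ of variables $M_i$ is linear exactly when it contains no edge. If $S$ contains $e$, then $S\cup\{N_e,X,B_e,B'_e\}$ is an obstruction.

Suppose $S$ contains no edge. Delete $Y$ and the $M_i$ outside $S$. For each $e=(i,j,l)$ we can now delete $B_e$ in one of three ways:

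- If $M_i\notin S$, then $B_e$ is a sink.
- If $M_j\notin S$, delete the sink $B'_e$ and then the shared district $\{B_e\}$.
- If $M_l\notin S$, delete the shared district $\{B_e,B'_e,N_e\}$.

Now $X$ is a sink. Delete it, and then the remaining $N_e$. Each remaining $B'_e$ forms a shared district, and deleting these leaves $S$.

(3) Output 0 if $\chi=1$, and $b$ otherwise. This is within a factor of 2, since $\chi\ge2$ gives $b/2\le\alpha\le b$. In the construction above, a 2-colorable hypergraph with at least one edge gives $\alpha=b/2$. One that is not $c$-colorable gives $\alpha>b(1-1/c)$. The ratio of these bounds tends to 2 as $c$ grows. ∎

In particular, each of the exponents $b/2,\ 2b/3,\ 3b/4,\dots$ belongs to some query whose single treatment has no latent parent.

## 6 Conclusion

With independent many-valued covariates, the collision number determines how sparse the data may be for estimating a causal effect. When it is finite, a ratio estimand attains the minimax exponent and can be evaluated in almost linear time. Estimands with the same evaluation cost can need very different amounts of data, so the collision number complements width as a criterion for choosing among them.

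The result has two limits. The lower bounds choose the constant domain sizes of the core, and we do not claim that they hold for every binary core. We also assume that all the covariates have the same children. The exact exponent when many-valued variables occupy arbitrary positions in the diagram is not determined here.

## References

J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi (2017). Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory* 63(1).

R. Bhattacharya, R. Nabi and I. Shpitser (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research* 23.

A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval and N. V. Vinodchandran (2021). Efficient inference of interventional distributions. arXiv:2107.11712.

D. Choo, C. Squires, A. Bhattacharyya and D. Sontag (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.

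R. Dechter, A. Raichev, A. Ihler and J. Tian (2024). Graph-based complexity for causal effect by empirical plug-in. arXiv:2411.10008.

I. Dinur, O. Regev and C. Smyth (2005). The hardness of 3-uniform hypergraph coloring. *Combinatorica* 25(5).

R. J. Evans (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46(6A).

Y. Huang and M. Valtorta (2006). Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.

S. Lee and M. Weidner (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*.

I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

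J. Tian and J. Pearl (2002). A general identification condition for causal effects. *AAAI*.

E. N. Weinstein and D. M. Blei (2024). Hierarchical causal models. arXiv:2401.05330.

Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62(6).

Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
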